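# Sharp Entrywise Gaussian Approximation of the Square Root of a Standard Wishart Matrix for $m\ge 2p$

Claude

*Autonomous unpublished manuscript*

## Abstract

The symmetric square root $V$ of a standard $p\times p$ Wishart matrix with $m$ degrees of freedom is asymptotically Gaussian for fixed $p$. Liu (2025) bounded the 1-Wasserstein error by $O(p^{5/2}/\sqrt m)$, found nearly uncorrelated entries in simulations even at $m=2p$, and asked for the rate in Kolmogorov distance. We determine how far the entrywise approximation extends, for all $m\ge2p$. Let $G$ be a Gaussian Wigner matrix. The least Kolmogorov distance between $V$ and a matrix $aI+bG$ has exact order $(\log 2p)^{3/2}/\sqrt m$. The least expected maximal entrywise error in a coupling has exact order $\sqrt{p/m}$. Every orthogonally invariant coupling loses a factor of at least $c\sqrt{\log 2p}$, and we construct a coupling without this loss. Both distances are determined up to absolute constants for every $a$ and $b\ge0$. In particular, as $m\to\infty$, Liu's approximation $\sqrt{m-p/4}\,I+G/2$ holds in Kolmogorov distance exactly when $p^4\log 2p=o(m^3)$.

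## 1 Introduction

The Wishart matrix is the basic model for a sample covariance matrix, and its symmetric square root is used to standardize data and to generate correlated samples. Liu (2025) computed the density of this square root and derived its Gaussian limit from the Bartlett decomposition. The resulting error bound tends to zero only if $p^5=o(m)$. The simulations in that paper suggest a much wider range, and they favor the centering $\sqrt{m-p/4}$ over $\sqrt m$. This paper gives matching upper and lower bounds that account for both observations.

We first review the closest results. For the Wishart matrix itself, Gaussian approximation in total variation has the threshold $p^3=o(m)$ (Jiang and Li, 2015; Bubeck et al., 2016). Meyer (2026) and Gaunt and Ouimet (2026) give recent quantitative bounds. When $p$ is proportional to $m$, a fixed number of entries of a smooth function of a Wishart matrix are asymptotically Gaussian (O'Rourke et al., 2014). We consider all $p(p+1)/2$ entries at once.

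For approximation over rectangles, the Stein kernel bound of Fang and Koike (2021), applied to a kernel of the kind used in Section 4, would give our Kolmogorov upper bound with an extra factor $\log m$. They also show that skewness forces a factor $(\log p)^{3/2}$ for sums with $p$ independent coordinates. Recent bounds over rectangles for sums and martingales are given by Chernozhukov et al. (2026) and Su and Sun (2026). Entrywise Gaussian couplings were studied for Haar orthogonal matrices by Jiang (2006) and González-Guillén et al. (2014). Their constructions use Gram–Schmidt orthogonalization and have a logarithmic factor in the error.

**Definition 1.1.** Let $X$ be a $p\times m$ matrix of independent $N(0,1)$ variables. Put $W=XX^\top\sim W_p(m)$ and $V=W^{1/2}$. Let $G$ be a symmetric $p\times p$ matrix with independent $N(0,2)$ entries on the diagonal and $N(0,1)$ entries above it. Set
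$$\mu=\mathbb EV_{11},\qquad \sigma^2=\frac{m-\mu^2}{p+1},\qquad Y=V-\mu I .$$

Then $\mathbb EY=0$ and $\mathbb E\operatorname{tr}Y^2=\mathbb E\operatorname{tr}(\sigma G)^2$. **We assume $m\ge2p$ throughout**, as Liu's rate theorem does.

**Definition 1.2.** For random symmetric matrices $Z,Z'$, let
$$d_K(Z,Z')=\sup_x\big|P(Z_{ij}\le x_{ij}\ \forall i\le j)-P(Z'_{ij}\le x_{ij}\ \forall i\le j)\big|.$$
Let $d_R\ge d_K$ be the corresponding supremum over all products of intervals. The entrywise 1-Wasserstein distance is
$$d_\infty(Z,Z')=\inf_{\text{couplings}}\mathbb E\max_{i,j}|Z_{ij}-Z'_{ij}|.$$

Write $L=\log(2p)$ and $\rho=\sqrt{p/m}$. Theorems 4.1 and 5.1 determine these distances from $V$ to every $aI+bG$. They give the following exact orders.

| Approximation of $V$ | $d_K$ and $d_R$ | $d_\infty$ |
|---|---|---|
| $\sqrt m\,I+G/2$ | $\min\{1,\ p\sqrt{L/m}\}$ | $p/\sqrt m$ |
| $\sqrt{m-p/4}\,I+G/2$ | $\min\{1,\ L^{3/2}/\sqrt m+p^2\sqrt L/m^{3/2}\}$ | $\sqrt{p/m}+p^2/m^{3/2}$ |
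| $\mu I+\sigma G$ | $L^{3/2}/\sqrt m$ | $\sqrt{p/m}$ |

*Table 1. Exact orders for $m\ge2p$. No choice of $a,b$ improves the last row.*

We use the following notation. The letters $c,C,m_0$ denote positive absolute constants that may change, and $\asymp$ means equality up to such constants. The Euclidean and Frobenius norms are both written $\|\cdot\|$. The space $\mathbb S$ of symmetric matrices has dimension $d=p(p+1)/2$. Its orthonormal basis $E_e$, indexed by unordered pairs $e=\{i,j\}$, consists of $e_ie_i^\top$ and $(e_ie_j^\top+e_je_i^\top)/\sqrt2$. This identifies $\mathbb S$ with $\mathbb R^d$, and $G\sim N(0,2I_d)$. For vectors in $\mathbb S$ and operators on $\mathbb S$, $|\cdot|_\infty$ is the largest absolute entry in this basis.

Section 2 estimates the first three moments of $V$. Section 3 represents $V$ by a martingale. Sections 4 and 5 treat $d_K$ and $d_\infty$. Section 6 derives Table 1 and compares our formulas with Liu's simulations. Section 7 concludes.

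## 2 Moments of $(W_p(m))^{1/2}$

Both lower bounds come from the skewness of $V$. We start with two standard tail estimates (Davidson and Szarek, 2001; Chen and Dongarra, 2005).

**Proposition 2.1.** *For $t>0$, all eigenvalues of $V$ lie within $\sqrt p+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$. Also, $P(\lambda_{\min}(W)\le tm)\le(Ct)^{(m-p+1)/2}$.*

With $S=W/m-I$, it follows that
$$\mathbb E\|S\|_{op}^k\le C_k\rho^k,\qquad \mathbb E\|Y\|_{op}^k\le C_kp^{k/2},\qquad \mathbb E\|mW^{-1}\|_{op}^4\le C, \tag{2.1}$$
where the last bound requires $m\ge m_0$.

**Lemma 2.1.** *We have $\sigma\asymp1$, $|\sigma-\frac12|\le Cp/m$, and*
$$\frac{\mu}{\sqrt m}=1-\frac{p+1}{8m}-\frac{2p^2+p-7}{128m^2}+O(\rho^5).\tag{2.2}$$
*For $m\ge m_0$,*
$$\sqrt{m-p/4}-\mu\asymp \frac1{\sqrt m}+\frac{p^2}{m^{3/2}},\qquad \mathbb E\operatorname{tr}Y^3\ge \frac{cp^3}{\sqrt m}.\tag{2.3}$$

*Proof.* Put $s_k=p^{-1}\mathbb E\operatorname{tr}S^k$. The matrix $mS$ is a sum of $m$ independent copies of $xx^\top-I$, with $x\sim N(0,I_p)$. Expanding gives $s_1=0$ and
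$$s_2=\frac{p+1}m,\qquad s_3=\frac{p^2+3p+4}{m^2},\qquad s_4=\frac{2p^2+5p+5}{m^2}+O(\rho^6).$$
Uniformly for $s\ge-1$,
$$\sqrt{1+s}=1+\tfrac s2-\tfrac{s^2}8+\tfrac{s^3}{16}-\tfrac{5s^4}{128}+O(|s|^5).$$
Together with (2.1), this proves (2.2) and hence $\sigma^2=\frac14+O(p/m)$. It also gives $Y/\sqrt m=S/2-(S^2-s_2I)/8+R$, with $\|R\|_{op}\le C(\|S\|_{op}^3+\rho^4)$. Therefore
$$\frac{\mathbb E\operatorname{tr}Y^3}{pm^{3/2}}=\frac{s_3}8-\frac3{32}(s_4-s_2^2)+O(\rho^5)=\frac{p^2+3p+4}{32m^2}+O(\rho^5).\tag{2.4}$$

It suffices to verify (2.3) and $\sigma\ge c$ along sequences with $m\to\infty$ and $p/m\to y\in[0,\frac12]$. If $y=0$, then $\sigma\to\frac12$, and (2.3) follows from (2.4) and the following consequence of (2.2):
$$\sqrt{m-p/4}-\mu=\Big(\frac1{8\sqrt m}+\frac{p^2}{128m^{3/2}}\Big)(1+O(\rho)).$$

If $y>0$, the Marchenko–Pastur theorem and (2.1) show that, for $r>0$, $p^{-1}\mathbb E\operatorname{tr}(W/m)^r$ converges to
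$$\alpha_r=\frac2\pi\int_0^\pi|1+\sqrt y\,e^{i\phi}|^{2r-2}\sin^2\phi\,d\phi=\sum_{k\ge0}\frac1{k+1}\binom rk\binom{r-1}ky^k.$$
In particular,
$$\eta:=1-\alpha_{1/2}=\tfrac y8+\tfrac{y^2}{64}+\tfrac{5y^3}{1024}+\cdots,\qquad \alpha_{3/2}=1+\tfrac{3y}8-\tfrac{y^2}{64}-\tfrac{y^3}{1024}-\cdots.$$
From $k=2$ on, the coefficients of each series keep their sign and decrease in modulus. Each tail starting at $y^3$ is thus at most twice its first term in modulus. The left side of (2.4) converges to
$$\alpha_{3/2}-1-3\eta+6\eta^2-2\eta^3\ge\frac{y^2}{32}-\frac{9y^3}{256}>0.$$
Moreover, $\alpha_{1/2}^2\le(1-y/8-y^2/64)^2<1-y/4$. This gives the first part of (2.3) and $\sigma^2\to(1-\alpha_{1/2}^2)/y>\frac14$. ∎

**Lemma 2.2.** *For $m\ge m_0$, $\mathbb EY_{11}^3\ge c/\sqrt m$.*

*Proof.* By orthogonal invariance, $Y_{11}$ has the law of $o^\top Yo$, where $o$ is an independent uniform unit vector. Hence
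$$p(p+2)(p+4)\,\mathbb EY_{11}^3=\mathbb E(\operatorname{tr}Y)^3+6\,\mathbb E[\operatorname{tr}Y\operatorname{tr}Y^2]+8\,\mathbb E\operatorname{tr}Y^3.$$
By (2.3), it suffices to show that the first two terms are nonnegative.

The variable $T=\operatorname{tr}V$ is the nuclear norm of $X$, a convex function. By the inequality of Ehrhard (1983), it has the law of an increasing convex function of one standard normal variable. Such a variable has nonnegative third central moment (van Zwet, 1964).

Next, $T$ is even in $X$ and $\|\nabla T\|^2=p$. Its Hermite expansion has no linear term, so $\operatorname{Var}T\le p/2$. Gaussian integration by parts gives $\operatorname{Cov}(T,\|X\|^2)=\mathbb E\langle X,\nabla T\rangle=p\mu$. Since $\operatorname{tr}Y^2=\|X\|^2-2\mu T+p\mu^2$, we obtain
$$\mathbb E[\operatorname{tr}Y\operatorname{tr}Y^2]=p\mu-2\mu\operatorname{Var}T\ge0.\qquad∎$$

## 3 Martingale representation of $(W_p(m))^{1/2}$

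In this section $m\ge m_0$. We work directly from the exact density.

**Proposition 3.1** (Liu, 2025). *On the positive definite cone, $V$ has density*
$$e^{-U(x)}\propto(\det x)^{m-p}e^{-\|x\|^2/2}\prod_{i<j}(\delta_i+\delta_j),$$
*where $\delta_i$ are the eigenvalues of $x$.*

**Lemma 3.1.** *We have $\nabla^2U\succeq I$. Moreover, $\varepsilon=\|\nabla^2U(V)-2I\|_{op}$ satisfies $\mathbb E\varepsilon^2\le C\rho^2$.*

*Proof.* Let $x^{[2]}$ be the operator $K\mapsto xK+Kx$ on antisymmetric matrices. It is linear in $x$, and its eigenvalues are $\delta_i+\delta_j$ for $i<j$. Thus
$$\nabla^2U(x)[H,H]=\|H\|^2+(m-p)\operatorname{tr}\big[(x^{-1}H)^2\big]+\operatorname{tr}\big[((x^{[2]})^{-1}H^{[2]})^2\big].$$
For $\|H\|=1$, the second term lies between $(m-p)/\delta_{\max}^2$ and $(m-p)/\delta_{\min}^2$. The third lies between $0$ and $p/\delta_{\min}^2$, because $\|H^{[2]}\|^2\le2p$. Hence $\varepsilon\le\|mW^{-1}-I\|_{op}+p/m$. Now write $mW^{-1}-I=-mW^{-1}S$ and apply (2.1). ∎

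We use the stochastic localization of Eldan (2013), in the filtering form described by El Alaoui and Montanari (2022). Its use for Gaussian approximation follows Eldan et al. (2020). Let $B_t$ be an independent standard Brownian motion in $\mathbb S$, and put $\theta_t=tV+B_t$. On $\mathbb E$, $\operatorname{Var}$ and $\operatorname{Cov}$, a subscript $t$ denotes conditioning on $(\theta_s)_{s\le t}$. Set $Y_t=\mathbb E_tY$ and $A_t=\operatorname{Cov}_t(V)$.

**Proposition 3.2.** *The conditional density of $V$ is proportional to $e^{-U_t}$, where $U_t(x)=U(x)+t\|x\|^2/2-\langle\theta_t,x\rangle$. There is a Brownian motion $\beta$ in this filtration such that $Y_t=\int_0^tA_s\,d\beta_s$, and $Y_t\to Y$ in $L^2$.*

Since $\nabla^2U_t\succeq(1+t)I$, the inequality of Brascamp and Lieb (1976) gives
$$\operatorname{Var}_t h\le\frac{\mathbb E_t\|\nabla h\|^2}{1+t},\qquad A_t\preceq\frac{I}{1+t}.\tag{3.1}$$
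Define
$$\gamma(t)=\frac{\mathbb E\operatorname{tr}A_t^2}d,\qquad v(t)=\int_t^\infty\gamma(s)\,ds=\frac{\mathbb E\operatorname{tr}A_t}d,\qquad M_t=A_t^2-\gamma(t)I.$$
Then $v(0)=2\sigma^2\le1$. We have $-v'=\gamma\le v/(1+t)$ by (3.1), and $\gamma\ge v^2$ by Cauchy–Schwarz. Therefore
$$v(t)\ge\frac c{1+t},\qquad\gamma(t)\ge\frac c{(1+t)^2}.\tag{3.2}$$

We will measure $M_t$ in a norm adapted to the rows of a symmetric matrix. Let $R_0$ be the set of diagonal indices, and let $R_i=\{\{i,j\}:j\ne i\}$ for $1\le i\le p$. These sets cover all indices, and each has at most $p$ elements. Define
$$\nu(x)^2=\sup\Big\{\sum_fu_f^2x_f^2:\ \sum_{f\in R_i}u_f^4\le p\text{ for }0\le i\le p\Big\},\qquad \|M\|_\star=\|M\|_{op}+\max_e\nu(M_e),$$
where $M_e$ is row $e$ of $M$. The function $\nu$ is a norm, and $\nu(x)\le p^{1/4}\|x\|$.

**Lemma 3.2.** *Let $M$ be a symmetric operator on $\mathbb S$ with $\operatorname{tr}M=0$ and $\|M\|_{op}\le1$. For $O$ uniform on $SO(p)$, put $M^O_{ef}=\langle M(OE_eO^\top),OE_fO^\top\rangle$. Then*
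$$\mathbb E|M^O|_\infty^2\le CL/p,\qquad\mathbb E\|M^O\|_\star^2\le C.$$

*Proof.* We may assume $p\ge5$. Every function $F$ on $SO(p)$ that is 1-Lipschitz in Frobenius norm satisfies $P(|F-\mathbb EF|>s)\le2e^{-cps^2}$ (Meckes, 2019, Chapter 5). Each row $M_e^O=O^\top M(OE_eO^\top)O$ is a 4-Lipschitz function of $O$.

The operator $\mathbb EM^O$ commutes with conjugation, which acts irreducibly on traceless symmetric matrices. It therefore equals $a_1I+a_2\Pi$, where $\Pi$ projects onto the scalar matrices. Here $|a_2|\le2$ and $a_1d+a_2=0$, so its entries are at most $4/p$ in modulus. Each $M^O_{ef}$ is thus sub-Gaussian at scale $p^{-1/2}$. This proves the first bound, and also $\mathbb E(M^O_{ef})^4\le Cp^{-2}$.

Fix $e=\{i,j\}$ and put $J=R_0\cup R_i\cup R_j$. If $f=\{k,l\}\notin J$, then $k\ne l$ and neither index belongs to $e$. Condition on the columns $o_i,o_j$ of $O$. The matrix $K=M(OE_eO^\top)$ is then fixed, with $\|K\|\le1$, and $M^O_{ef}=\sqrt2\,o_k^\top Ko_l$. Integrating first over $o_k$ and then over $o_l$ gives
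$$\mathbb E(M_{ef}^O)^4\le Cp^{-2}\,\mathbb E\|Ko_l\|^4\le Cp^{-4}.$$
By Cauchy–Schwarz,
$$\nu(M_e^O)^2\le\Big(3p\sum_{f\in J}(M^O_{ef})^4\Big)^{1/2}+\Big(p(p+1)\sum_{f\notin J}(M^O_{ef})^4\Big)^{1/2},$$
so $\mathbb E\nu(M^O_e)^2\le C$. Finally, $\nu(M_e^O)$ is $4p^{1/4}$-Lipschitz. Concentration and a union bound give $\mathbb E\max_e\nu(M_e^O)^2\le C+CL/\sqrt p\le C$. ∎

The next estimate is the main result of this section.

**Proposition 3.3.** *For $m\ge m_0$ and $t\ge0$,*
$$\mathbb E|M_t|_\infty^2\le\frac{CL}{m(1+t)^5},\qquad\mathbb E\|M_t\|_\star^2\le\frac{Cp}{m(1+t)^5}.$$

*Proof.* Put $\varepsilon_t=(\mathbb E_t\varepsilon^2)^{1/2}$. Let $z\in\mathbb S$ be a unit vector and $h$ a polynomial. The conditional density vanishes on the boundary of the cone and has Gaussian decay. Integration by parts therefore gives $\operatorname{Cov}_t(\partial_zU_t,h)=\mathbb E_t\partial_zh$.

At $x=V$, the function $\partial_zU_t(x)-(2+t)\langle z,x\rangle$ has gradient of norm at most $\varepsilon$. By Cauchy–Schwarz and (3.1),
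$$\big|(2+t)\operatorname{Cov}_t(\langle z,V\rangle,h)-\mathbb E_t\partial_zh\big|\le\frac{\varepsilon_t}{1+t}\big(\mathbb E_t\|\nabla h\|^2\big)^{1/2}.\tag{3.3}$$
Taking $h$ linear gives $\|A_t-(2+t)^{-1}I\|_{op}\le\varepsilon_t(1+t)^{-2}$. Write $M_t=M_t^0+\eta_tI$ with $\operatorname{tr}M_t^0=0$. It follows that
$$\|M_t^0\|_{op}\le4\varepsilon_t(1+t)^{-3}.\tag{3.4}$$

Next take $h(x)=\langle x-\mathbb E_tV,A_t(x-\mathbb E_tV)\rangle$. Then $\mathbb E_t\nabla h=0$ and
$$\mathbb E_t\|\nabla h\|^2=4\operatorname{tr}A_t^3\le4d(1+t)^{-3}.$$
As a function of $\theta_t$, the quantity $\operatorname{tr}A_t^2$ has derivative $2\operatorname{Cov}_t(\langle z,V\rangle,h)$ in direction $z$. By (3.3), its gradient has norm at most $4\sqrt d\,\varepsilon_t(1+t)^{-7/2}$. The independent sum $\theta_t=tV+B_t$ satisfies the Poincaré inequality with constant $t^2+t$. Hence
$$\mathbb E\eta_t^2=\operatorname{Var}\Big(\frac{\operatorname{tr}A_t^2}d\Big)\le\frac{C\rho^2}{p^2(1+t)^5}.\tag{3.5}$$

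The law of $M_t^0$ is invariant under $M\mapsto M^O$. Apply Lemma 3.2 conditionally on $M_t^0$, using (3.4) and Lemma 3.1. For the scalar part, use (3.5) and $\|I\|_\star\le2p^{1/4}$. ∎

## 4 Convergence rate of $(W_p(m))^{1/2}$ in Kolmogorov distance

Write
$$\epsilon_0=L^{3/2}/\sqrt m,\qquad\Delta=|a-\mu|\sqrt L+|b-\sigma|L.$$
Since $L\le\log m$, the quantity $\epsilon_0$ is bounded and tends to zero as $m\to\infty$, uniformly in $p$.

**Theorem 4.1.** *For all $m\ge2p$, $a\in\mathbb R$ and $b\ge0$,*
$$d_K(V,aI+bG)\asymp d_R(V,aI+bG)\asymp\min\Big\{1,\ \frac{L^{3/2}}{\sqrt m}+|a-\mu|\sqrt L+|b-\sigma|L\Big\}.$$

**Remark 1.** With the exact mean and scale, the joint distribution function of all entries is asymptotically that of independent Gaussians, even when $m=2p$.

We use an estimate of Anderson et al. (1998), in the form given by Fang and Koike (2021, Lemma 2.3).

**Proposition 4.2.** *Let $\xi\sim N(0,I_d)$, let $\mathcal A$ be a rectangle, and put $h(x)=P(x+\sqrt v\,\xi\in\mathcal A)$ for $v>0$. Then*
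$$\sum_e|\partial_eh|\le C\sqrt{\log(2d)/v},\qquad\sum_{e,f}|\partial_{ef}h|\le C\log(2d)/v.$$

**Lemma 4.1.** *Both $d_K$ and $d_R$ between $\mu I+\sigma G$ and $aI+bG$ have order $\min\{1,\Delta\}$.*

*Proof.* For the upper bound we may assume that $\Delta$ is small, so $b\asymp1$. Interpolate the mean and the variance, and apply Proposition 4.2.

For the lower bound we may assume that the Kolmogorov distance $\delta$ is small. Considering a single diagonal entry then gives $b\asymp1$ and $|a-\mu|\le C\delta$. Let $\Phi$ be the standard normal distribution function. For $N\in\{p,p(p-1)/2\}$ with $N\ge1$, define $x_N$ by $\Phi(x_N)=1-1/(4N)$. By the Gaussian tail estimates, $x_N\asymp\sqrt L$, and $(\Phi^N)'\ge c\sqrt L$ within distance $L^{-1/2}$ of $x_N$. Thus
$$|\Phi(x_N+s)^N-\Phi(x_N)^N|\ge c\min\{1,|s|\sqrt L\}.$$
The event that all diagonal entries are at most $\mu+\sqrt2\sigma x_p$ therefore gives
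$$\sqrt L\,\big|\sqrt2\,x_p(\sigma-b)+\mu-a\big|\le C\delta.$$
For $p=1$ this finishes the proof. For $p\ge2$, take $N=p(p-1)/2$. The event that all off-diagonal entries are at most $\sigma x_N$ gives $L|b-\sigma|\le C\delta$, and again $\Delta\le C\delta$. ∎

For the lower bound on $V$ we need a smooth version of its diagonal. Fix an even, smooth, compactly supported function $f$ with $f(x)=|x|$ for $\frac15\le|x|\le2$. Put
$$\tilde V=\sqrt m\,f(V/\sqrt m),\qquad\xi_i=\tilde V_{ii}-\mathbb E\tilde V_{ii}.$$
By Proposition 2.1, $P(\tilde V\ne V)\le2e^{-cm}$. The joint moments of order at most three of the entries change by $O(e^{-cm})$.

**Lemma 4.2.** *Let $m\ge m_0$.*

*(i) If $F=\sum_it_i\xi_i$ with $\sum_i|t_i|\le1$, then $|\mathbb EF^3|\le C/\sqrt m$, and for all real $\theta$,*
$$\log\mathbb Ee^{\theta F}=\frac{\theta^2}2\mathbb EF^2+\frac{\theta^3}6\mathbb EF^3+O(\theta^4/m).$$

*(ii) There are functions $\tau_{ij}$ of $X$ such that $\mathbb E[\xi_ih(\xi)]=\sum_j\mathbb E[\tau_{ij}\partial_jh(\xi)]$ for smooth $h$, and*
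$$\mathbb E\max_{i,j}|\tau_{ij}-2\sigma^2\mathbf 1_{i=j}|^2\le CL/m.$$

*Proof.* The matrix $\tilde V/\sqrt m$ is the upper left block of $f(J)$, where $J=m^{-1/2}\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. Duhamel's formula bounds the $k$th derivative of $J\mapsto e^{isJ}$ by $|s|^k$ in operator norm. Fourier inversion then gives
$$\|D^k\xi_i\|\le C_km^{(1-k)/2}\qquad(k\ge1),$$
uniformly in $X$. Here the derivatives are taken in $X$ and measured as multilinear forms on unit vectors.

For a smooth function $H$ of $X$, put
$$\mathcal RH(x)=\int_0^1\mathbb E\nabla H\big(ux+\sqrt{1-u^2}X\big)\,du.$$
The Gaussian covariance identity states that $\operatorname{Cov}(H,H')=\mathbb E\langle\mathcal RH,\nabla H'\rangle$. Following Nourdin and Peccati (2010), set $\Gamma_0=F$ and $\Gamma_{j+1}=\langle\mathcal R\Gamma_j,\nabla F\rangle$. The product rule and induction give
$$\|D^k\Gamma_j\|\le C_{j,k}\,m^{(1-j-k)/2}\qquad(j+k\ge1).$$
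Three applications of the covariance identity yield
$$\mathbb E[Fe^{\theta F}]=(\theta\,\mathbb E\Gamma_1+\theta^2\,\mathbb E\Gamma_2)\,\mathbb Ee^{\theta F}+\theta^3\,\mathbb E[\Gamma_3e^{\theta F}],$$
where $|\Gamma_2|\le C/\sqrt m$ and $|\Gamma_3|\le C/m$. Expansion at zero identifies $\mathbb E\Gamma_1=\mathbb EF^2$ and $2\mathbb E\Gamma_2=\mathbb EF^3$. Dividing by $\mathbb Ee^{\theta F}$ and integrating in $\theta$ proves (i).

For (ii), take $\tau_{ij}=\langle\mathcal R\xi_i,\nabla\xi_j\rangle$. This function is $C/\sqrt m$-Lipschitz and has mean $\operatorname{Cov}(\xi_i,\xi_j)$. Since $\operatorname{Cov}(V)-2\sigma^2I=\int_0^\infty\mathbb EM_t\,dt$, Proposition 3.3 shows that this mean is $2\sigma^2\mathbf 1_{i=j}+O(\sqrt{L/m})$. Gaussian concentration and a union bound complete the proof. ∎

*Proof of Theorem 4.1.* By Lemma 4.1 and the triangle inequality, it suffices to prove
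$$d_R(V,\mu I+\sigma G)\le C\epsilon_0,\qquad\inf_{a,b}d_K(V,aI+bG)\ge c\epsilon_0.\tag{4.1}$$
Only finitely many pairs $(m,p)$ have $m<m_0$. For these the first bound is trivial. The second holds because the positive, nonconstant variable $V_{11}$ is not a weak limit of Gaussians. So assume $m\ge m_0$.

*Upper bound.* Fix a rectangle $\mathcal A$, and let $h_t$ be the function in Proposition 4.2 with $v=v(t)$. Itô's formula and the heat equation give
$$\mathbb Eh_T(Y_T)-h_0(0)=\frac12\int_0^T\mathbb E\langle\nabla^2h_t(Y_t),M_t\rangle\,dt.$$
By (3.2) and Propositions 3.3 and 4.2, the modulus of the right side is at most
$$CL\sqrt{L/m}\int_0^\infty(1+t)^{-3/2}dt\le C\epsilon_0.$$
We have $h_0(0)=P(\sigma G\in\mathcal A)$. Since $Y$ has a density, $\mathbb Eh_T(Y_T)\to P(Y\in\mathcal A)$ as $T\to\infty$. This proves the first part of (4.1).

*Lower bound.* Let $\delta=d_K(V,aI+bG)$. We may suppose $\delta\le\epsilon_0$. For $m_0$ large, the upper bound and Lemma 4.1 imply $\Delta\le C\epsilon_0$. Thus $a'=a-\mathbb E\tilde V_{11}$ and $b$ satisfy
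$$|a'|\le CL/\sqrt m,\qquad|b-\sigma|\le C\sqrt{L/m}.\tag{4.2}$$
Take an independent $\zeta\sim N(0,2b^2I_p)$. For $0\le u\le1$ and $0<\theta\le\sqrt{L/6}$, put
$$x(u)=\sqrt u\,\xi+\sqrt{1-u}\,\zeta+(1-u)a'\mathbf 1,\qquad T(x)=\frac{e^{-\sigma^2\theta^2}}p\sum_{i=1}^pe^{\theta x_i}.$$
For a vector $k$ of nonnegative integers with sum at most four, Lemma 4.2 and (4.2) give
$$\log\mathbb Ee^{\theta\langle k,x(u)\rangle}=\sigma^2\theta^2\|k\|^2+O(\epsilon_0).$$
In the expansion of $T^4$, at most a fraction $6/p$ of the terms have a repeated index. Since $\sigma^2\le\frac12$, we obtain
$$\mathbb ET(x(u))\ge c,\qquad\mathbb ET(x(u))^4\le C\big(1+e^{12\sigma^2\theta^2}/p\big)\le C.\tag{4.3}$$

Consider
$$g(s)=\mathbb Ee^{-sT(x(1))}-\mathbb Ee^{-sT(x(0))},\qquad s\ge0.$$
The function $e^{-sT(x)}$ is a product of nonincreasing $[0,1]$-valued functions of single coordinates. It is therefore a mixture of indicators of lower orthants, and
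$$|g(s)|\le\delta':=\delta+2e^{-cm}.$$

To bound $g''(s)$, take $h=T^2e^{-sT}$. Uniformly in $s\ge0$,
$$\sum_i|\partial_ih|\le C\theta T^2,\qquad\sum_{i,j}|\partial_{ij}h|\le C\theta^2T^2.$$
By Lemma 4.2(ii) and Gaussian integration by parts,
$$\frac d{du}\mathbb Eh(x(u))=\frac12\sum_{i,j}\mathbb E\big[(\tau_{ij}-2b^2\mathbf 1_{i=j})\,\partial_{ij}h(x(u))\big]-a'\sum_i\mathbb E\,\partial_ih(x(u)).$$
Cauchy–Schwarz, (4.2) and (4.3) bound the modulus of this expression by $C\epsilon_0$. Integrating in $u$ gives $|g''(s)|\le C\epsilon_0$.

Since $g(0)=0$, Taylor's formula gives $|g'(0)|\le\delta'/s+Cs\epsilon_0$ for every $s>0$. Hence $|g'(0)|\le C\sqrt{\delta'\epsilon_0}$. Now $g'(0)=\mathbb ET(x(0))-\mathbb ET(x(1))$, so the first bound in (4.3) shows that
$$D(\theta):=\log\mathbb Ee^{\theta\xi_1}-a'\theta-b^2\theta^2\quad\text{satisfies}\quad|D(\theta)|\le C\sqrt{\delta'\epsilon_0}.$$
A third difference removes the linear and quadratic terms. With $\theta_0=\sqrt{L/54}$, Lemmas 4.2(i) and 2.2 give
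$$D(3\theta_0)-3D(2\theta_0)+3D(\theta_0)=\theta_0^3\,\mathbb E\xi_1^3+O(L^2/m)\ge c\epsilon_0$$
for $m\ge m_0$. Thus $\delta'\ge c\epsilon_0$. Increasing $m_0$ absorbs the term $2e^{-cm}$ and proves (4.1). ∎

## 5 Convergence rate of $(W_p(m))^{1/2}$ in entrywise Wasserstein distance

We now ask how closely all entries can be matched with Gaussian variables on one probability space.

**Theorem 5.1.** *Let $m\ge2p$, $a\in\mathbb R$ and $b\ge0$.*

*(i) We have*
$$d_\infty(V,aI+bG)\asymp\sqrt{p/m}+|a-\mu|+|b-\sigma|\sqrt L.$$

*(ii) Every Gaussian symmetric matrix $Z$, with any mean and covariance, satisfies $d_\infty(V,Z)\ge c\sqrt{p/m}$.*

*(iii) If a coupling $(V,G)$ has the same law as $(OVO^\top,OGO^\top)$ for every orthogonal $O$, then*
$$\mathbb E\max_{i,j}|(V-aI-bG)_{ij}|\ge c\sqrt{pL/m}.$$

**Remark 2.** Both marginal laws are orthogonally invariant, yet for large $p$ a coupling of optimal order must break this symmetry. Our construction repeatedly rotates the noise driving the Gaussian matrix, so that entries with a large current error receive little further error.

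The first lemma bounds the cost of one rotation. It is a matrix analogue of the comparison between $W_2$ and a negative Sobolev norm in Peyre (2018).

**Lemma 5.1.** *Let $A,H\succeq0$ and $\gamma>0$. Write $HA=PQ$ with $P\succeq0$ and $Q$ orthogonal. For every $N$ with $N+N^\top=A^2-\gamma I$,*
$$\operatorname{tr}\big[(A-\sqrt\gamma Q)^\top H(A-\sqrt\gamma Q)\big]\le\frac4\gamma\operatorname{tr}(N^\top HN).$$

*Proof.* Put $K=AQ^\top-\sqrt\gamma I$. The left side equals $x=\operatorname{tr}(K^\top HK)$. The matrix $HK=P-\sqrt\gamma H$ is symmetric, and $A^2-\gamma I=\sqrt\gamma(K+K^\top)+KK^\top$. Hence
$$2\operatorname{tr}(N^\top HK)=\operatorname{tr}\big[HK(A^2-\gamma I)\big]=2\sqrt\gamma\,x+\operatorname{tr}\big[K^\top(P-\sqrt\gamma H)K\big]\ge\sqrt\gamma\,x.$$
By Cauchy–Schwarz, the first expression is at most $2\sqrt{x\operatorname{tr}(N^\top HN)}$. ∎

The next lemma uses the freedom in the choice of $N$. Regularizing a maximum by powers in order to remove a logarithm is an idea used by Pesenti and Vladu (2023) to prove the theorem of Spencer (1985). Here we need a barrier for each row, and we combine these barriers by a soft maximum.

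**Lemma 5.2.** *There is a smooth convex function $\Psi$ on $\mathbb S$ with bounded Hessian, $\Psi(x)\ge|x|_\infty$ and $\Psi(0)\le4$, that has the following property. For every $x$ and every symmetric operator $M$, there is an $N$ with $N+N^\top=M$ and*
$$\operatorname{tr}\big(N^\top\nabla^2\Psi(x)N\big)\le C\|M\|_\star^2.$$

*Proof.* Let $q=1+\log(p+1)$. For $z>|x|_\infty$, define
$$s_i(z,x)=\frac1p\sum_{e\in R_i}\big[(z-x_e)^{-4}+(z+x_e)^{-4}\big],\qquad F(z,x)=z+\frac1q\log\sum_{i=0}^pe^{qs_i}.$$
The function $F$ is jointly convex and has $\partial_z^2F>0$. It tends to infinity at both ends of the range of $z$. It therefore has a unique minimizer $z(x)$, which is smooth by the implicit function theorem. Put $\Psi(x)=F(z(x),x)$. Then $\Psi$ is smooth and convex, $\Psi(x)\ge|x|_\infty$, and $\Psi(0)\le F(1,0)\le4$.

At the minimizer, write $u_e=(z-|x_e|)^{-1}$ and $w_i=e^{qs_i}/\sum_je^{qs_j}$. The equation $\partial_zF=0$ reads
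$$\sum_iw_i\sum_{e\in R_i}\big[(z-x_e)^{-5}+(z+x_e)^{-5}\big]=\frac p4.$$
Since $y^4\le1+y^5$ for $y\ge0$, this gives $\sum_iw_is_i\le\frac94$. Consequently
$$\max_is_i\le\frac1q\log\sum_ie^{qs_i}=\sum_iw_is_i+\frac1q\sum_iw_i\log\frac1{w_i}<4.$$
We have proved
$$\sum_{e\in R_i}u_e^4\le4p\quad\text{for every }i,\qquad\sum_iw_i\sum_{e\in R_i}u_e^5\le\frac p4.\tag{5.1}$$

The Hessian of $\Psi$ is a Schur complement of the Hessian of $F$. With $g_i=\nabla_xs_i$, it follows that
$$0\preceq\nabla^2\Psi\preceq\nabla_x^2F\preceq\sum_iw_i\nabla_x^2s_i+q\sum_iw_i\,g_ig_i^\top.\tag{5.2}$$
The matrix $\nabla_x^2s_i$ is diagonal, with entries at most $40u_e^6/p$, and $|(g_i)_e|\le4u_e^5/p$. Both are supported on $R_i$. In particular, the Hessian of $\Psi$ is bounded, by (5.1).

Put $n_e=\lceil u_e\rceil$ and choose
$$N_{ef}=\frac{n_f}{n_e+n_f}M_{ef}.$$
Then $N+N^\top=M$. By (5.1), the weights $n_f/3$ are admissible in the definition of $\nu$. The rows of $N$ therefore satisfy
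$$\|N_e\|\le\frac{3\nu(M_e)}{n_e}\le\frac{3\|M\|_\star}{u_e}.\tag{5.3}$$
By (5.1) and (5.3), the diagonal term in (5.2) contributes at most
$$\frac{40}p\sum_iw_i\sum_{e\in R_i}u_e^6\|N_e\|^2\le C\|M\|_\star^2.$$

The other term contributes $q\sum_iw_i\|N^\top g_i\|^2$. Split $g_i=g_i'+g_i''$, with $g_i'$ supported where $u_e>q$ and $g_i''$ supported where $u_e\le q$. By (5.3),
$$\|N^\top g_i'\|\le\frac{12\|M\|_\star}p\sum_{e\in R_i,\ u_e>q}u_e^4.$$
The last sum is at most $4p$, and it is also at most $q^{-1}\sum_{e\in R_i}u_e^5$. Using each bound once, and then (5.1), gives
$$q\sum_iw_i\|N^\top g_i'\|^2\le C\|M\|_\star^2.$$

Split $g_i''$ further into at most $\lceil q\rceil$ pieces according to the value of $n_e$. For a piece $g$ supported where $n_e=j$, we have $N^\top g=\operatorname{diag}\big(n_f/(j+n_f)\big)Mg$. Also, $\|g_i''\|^2\le64q^6/p$ by (5.1). Thus
$$q\|N^\top g_i''\|^2\le q\lceil q\rceil\,\|M\|_{op}^2\|g_i''\|^2\le\frac{128q^8}p\|M\|_{op}^2\le C\|M\|_\star^2.\qquad∎$$

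The lower bounds rest on an auxiliary estimate in Frobenius norm.

**Lemma 5.3.** *Every coupling of $V$ with a Gaussian symmetric matrix $Z$ satisfies $\mathbb E\|V-Z\|\ge cp\rho$.*

*Proof.* As in Section 4, we may assume $m\ge m_0$. The matrix $Z_0=\int_0^\infty\sqrt{\gamma(t)}\,d\beta_t$ has the law of $\sigma G$. By (3.2) and Proposition 3.3,
$$\mathbb E\|Y-Z_0\|^2=\int_0^\infty\mathbb E\|A_t-\sqrt{\gamma(t)}I\|^2dt\le d\int_0^\infty\frac{\mathbb E\|M_t\|_{op}^2}{\gamma(t)}\,dt\le\frac{Cp^3}m.$$

For $K>0$, let $\phi$ be the odd function with $\phi'(x)=3\min\{x^2,Kp\}$, and put $r(x)=x^3-\phi(x)$. Then $|r'(x)|\le3x^4/(Kp)$, and $\mathbb E\operatorname{tr}r(Z_0)=0$ by symmetry. Integrating the gradient along the segment from $Z_0$ to $Y$ gives
$$|\mathbb E\operatorname{tr}r(Y)|\le\frac3{K\sqrt p}\,\mathbb E\Big[\max\{\|Y\|_{op},\|Z_0\|_{op}\}^4\,\|Y-Z_0\|\Big]\le\frac{Cp^3}{K\sqrt m}.$$
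The last step uses (2.1) and $\mathbb E\|G\|_{op}^8\le Cp^4$. For a large absolute constant $K$, (2.3) now yields $\mathbb E\operatorname{tr}\phi(Y)\ge cp^3/\sqrt m$.

The function $\operatorname{tr}\phi$ is odd and $3Kp^{3/2}$-Lipschitz, so its mean at $Z-\mathbb EZ$ is zero. Therefore
$$2\,\mathbb E\|V-Z\|\ge\mathbb E\|Y-(Z-\mathbb EZ)\|\ge cp^{3/2}/\sqrt m.\qquad∎$$

*Proof of Theorem 5.1.* We first prove
$$d_\infty(Y,\sigma G)\le C\rho.\tag{5.4}$$
We may assume $m\ge m_0$. Fix a horizon $T$ and a mesh $h>0$. Define, successively on the intervals of the mesh,
$$Z_t=\int_0^t\sqrt{\gamma(s)}\,Q_s\,d\beta_s,\qquad D_t=\frac{Y_t-Z_t}\rho.$$
For $s\le T$ with $s\in(jh,(j+1)h]$, let $Q_s$ be the orthogonal factor in a Borel choice of polar decomposition of $\nabla^2\Psi(D_{jh})A_s$. For $s>T$, let $Q_s=I$. The process $Q$ is predictable and orthogonal. By Lévy's characterization of Brownian motion, $Z_\infty\sim N(0,2\sigma^2I_d)$, which is the law of $\sigma G$.

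Apply Itô's formula to $\Psi(D_T)$. In the drift, replace $\nabla^2\Psi(D_s)$ by its value at the preceding mesh point. For fixed $m,p,T$, this changes the expectation by $o(1)$ as $h\to0$. Indeed, the diffusion coefficient is bounded uniformly in $h$, so $\mathbb E\|D_s\|^2=O(1)$ and $\mathbb E\|D_s-D_{jh}\|^2=O(h)$, while $\nabla^2\Psi$ is bounded and continuous.

Lemmas 5.1 and 5.2 now give
$$\mathbb E\Psi(D_T)\le4+\frac C{\rho^2}\int_0^T\frac{\mathbb E\|M_s\|_\star^2}{\gamma(s)}\,ds+o(1)\le4+C\int_0^\infty\frac{ds}{(1+s)^3}+o(1),$$
by (3.2) and Proposition 3.3. For small $h$, it follows that $\mathbb E|Y_T-Z_T|_\infty\le C\rho$. The increments after time $T$ add at most $2\sqrt{d\,v(T)}$, which tends to zero as $T\to\infty$. This proves (5.4).

Part (ii) follows from Lemma 5.3 and $\|x\|\le p\max_{i,j}|x_{ij}|$.

For (i), put $\delta=d_\infty(V,aI+bG)$ and recall that $\mathbb E\max|G_{ij}|\asymp\sqrt L$. The upper bound follows from (5.4) and the triangle inequality. For the lower bound, (ii) gives $\delta\ge c\rho$, and comparing means gives $\delta\ge|a-\mu|$. Finally,
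$$c|b-\sigma|\sqrt L\le d_\infty(\sigma G,bG)\le C\rho+\delta+|a-\mu|\le C\delta.$$

For (iii), the matrix $D=V-aI-bG$ is orthogonally invariant. Its first column is $(D_{11},w)$, with $w$ spherically symmetric in $\mathbb R^{p-1}$. For $p\ge2$, the largest absolute coordinate of a uniform unit vector in that space has mean at least $c\sqrt{L/p}$. Hence, for all $p$,
$$\mathbb E\max_{i,j}|D_{ij}|\ge c\sqrt{L/p}\ \mathbb E\|De_1\|.$$
Let $o$ be an independent uniform unit vector in $\mathbb R^p$. Conditionally on $D$, the variable $\|Do\|$ has second moment $\|D\|^2/p$ and fourth moment at most $3\|D\|^4/p^2$. Hölder's inequality gives $\mathbb E\|De_1\|=\mathbb E\|Do\|\ge\mathbb E\|D\|/\sqrt{3p}$. Lemma 5.3 completes the proof. ∎

## 6 Explicit centerings and numerical comparison

**Corollary 6.1.** *The orders in Table 1 hold for all $m\ge2p$. In particular, as $m\to\infty$ in this range, the distance from $V$ tends to zero exactly under the following conditions.*

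| Approximation | $d_K\to0$ | $d_\infty\to0$ |
|---|---|---|
| $\sqrt m\,I+G/2$ | $p^2\log2p=o(m)$ | $p^2=o(m)$ |
| $\sqrt{m-p/4}\,I+G/2$ | $p^4\log 2p=o(m^3)$ | $p^4=o(m^3)$ |
| $\mu I+\sigma G$ | always | $p=o(m)$ |

*Proof.* Apply Theorems 4.1 and 5.1. For $m<m_0$, all the quantities in Table 1 have order one. For $m\ge m_0$, use Lemma 2.1 and
$$\sqrt m-\mu=\frac{(p+1)\sigma^2}{\sqrt m+\mu}\asymp\frac p{\sqrt m}.$$
The error from using $b=\frac12$ is $O(pL/m)$ for $d_K$ and $O(p\sqrt L/m)$ for $d_\infty$. In the first row of Table 1, the centering error dominates it. In the second row, it is at most a constant times the geometric mean of the two displayed terms. ∎

The moment formulas of Section 2 agree with the simulations reported by Liu (2025). We ran no new simulations.

| $(m,p)$ | Liu's empirical diagonal means | (2.2) without its remainder | $\sqrt{m-p/4}$ |
|---|---|---|---|
| $(5,2)$ | 2.066 to 2.069 | 2.066 | 2.121 |
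| $(12,5)$ | 3.230 to 3.246 | 3.239 | 3.279 |

When $p/m\to\frac12$ and $m\to\infty$, the series in Lemma 2.1 gives $\sigma^2\to2(1-\alpha_{1/2}^2)\approx0.260$. Liu reports $\operatorname{Var}V_{12}\approx0.260$ at $(m,p)=(200,100)$. The excess over $\frac14$ therefore persists in the limit. By Theorem 4.1, it must be corrected when all entries are approximated at once.

## 7 Conclusion

For $m\ge2p$, the best approximation of a standard Wishart square root by $aI+bG$ has Kolmogorov error of order $(\log2p)^{3/2}/\sqrt m$ and entrywise coupling error of order $\sqrt{p/m}$. Distribution functions can thus be approximated throughout this range, while a coupling with vanishing expected entrywise error exists exactly when $p=o(m)$. Both upper bounds come from the exact density, and both lower bounds come from skewness. We have not treated the range $p\le m<2p$, general scale matrices, or the leading constants.
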